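# Equilibria in Combinatorial Auctions: Existence and Complexity of Pure Bayesian Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical methods routinely return approximate Bayesian Nash equilibria (BNE) of combinatorial auctions, but outside a few special settings it has been unknown whether exact equilibria exist. We prove that every first-price or nearest-VCG combinatorial auction with independent private values drawn from densities has a BNE in pure strategies. The result holds for any number of bidders and items, for arbitrary complements and substitutes, and for every continuous payment rule. Ties need only be resolved consistently with rankings that bidders attach to their bids, and without rankings existence can fail. Under any tie-breaking rule, pure $\epsilon$-BNE exist for every $\epsilon>0$, and their limit points as $\epsilon\to0$ are outcomes of exact pure equilibria with rankings. Finally, we show that approximating an equilibrium is PPAD-complete already in the first-price auction with two items, three single-minded bidders, independent values and continuous bids.

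## 1 Introduction

Combinatorial auctions (CAs) let bidders express preferences over bundles of items. The payment rules used in procurement and spectrum sales, first-price and core-selecting rules, are not strategyproof. Predictions about their revenue and efficiency therefore rest on Bayesian Nash equilibria.

Heidekrüger et al. [14] showed experimentally that Neural Pseudogradient Ascent (NPGA) finds approximate BNE in the standard benchmark CAs. They also point out that neither an existence theorem nor a solution theory is available for these games. Bosshard et al. [7] name the same gap as an obstacle to equilibrium computation. It has thus been unclear whether the error of such a method can be driven to zero even in principle, and whether a profile with small error is close to an exact equilibrium.

There are two difficulties. First, utilities jump at ties, and in a CA a tie may involve several bidders and several bundles per bidder. Second, the usual existence proofs for pure equilibria rely on monotone best responses. These are unavailable, because a bidder's bids on different bundles compete with each other.

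In this paper, we overcome both difficulties for independent private values. We prove that pure BNE exist (Theorem 1), that mixed equilibria can be purified exactly (Theorem 2), and that exact equilibria are the limits of approximate ones (Theorem 3). For ties, we use that moving a bid vector slightly toward the value vector resolves all ties in the bidder's favor at once. For purity, we prove a dichotomy. Almost every type either has a unique optimal bid, or belongs to a continuum of types with the same optimal bids, among which randomization can be simulated.

We then ask whether the equilibria can be found efficiently. The smallest benchmark of [14] without a known BNE is the first-price local-local-global (LLG) auction. We show that with general independent priors it is PPAD-complete (Theorem 4).

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 states the general results, Section 5 treats the benchmark settings, and Section 6 concludes. The proofs are in the appendices.

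## 2 Problem statement

**Combinatorial auctions.** There are $n$ bidders and finitely many items. Bidder $i$ has a list $\mathcal K_i$ of nonempty bundles, possibly all of them, and we put $\mathcal K_i^0=\mathcal K_i\cup\{\emptyset\}$. Her type is $v_i\in\mathcal V_i=[0,\bar v]^{\mathcal K_i}$ and her bid is $b_i\in\mathcal B_i=[0,\bar b]^{\mathcal K_i}$, where $\bar b\ge\bar v$ and $v_i(\emptyset)=b_i(\emptyset)=0$.

Types are independent across bidders, and each prior $F_i$ has a Lebesgue density. We assume nothing about its support or about the dependence among one bidder's values.

An allocation $x$ assigns pairwise disjoint bundles $x_i\in\mathcal K_i^0$. Let $W(b)=\max_x\sum_i b_i(x_i)$, and let $\mathrm{Opt}(b)$ be the set of maximizers. The auction selects some $x\in\mathrm{Opt}(b)$ and charges payments $p_i$. Bidder $i$ has utility $v_i(x_i)-p_i$.

**Payment rules.** We call a payment rule *continuous* if
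$$p_i=b_i(x_i)-\rho_i(b)$$
for continuous *discounts* $\rho_i$. First price is $\rho=0$. VCG is $\rho_i=W-W_{-\{i\}}$, where $W_{-J}$ is the optimum without the bidders in $J$. A rule is *core-selecting* if $\rho(b)$ lies in
$$C(b)=\Big\{\rho\ge0:\ \sum_{i\in J}\rho_i\le W(b)-W_{-J}(b)\ \text{ for all }J\Big\}.$$

Let $C^*(b)$ be the face of $C(b)$ that maximizes $\sum_i\rho_i$. The nearest-VCG rule [11] projects the VCG discounts onto $C^*(b)$, and the nearest-bid rule projects $0$. Both $C(b)$ and $C^*(b)$ are nonempty polytopes with a fixed constraint matrix and continuous right-hand sides. By Hoffman's error bound they vary continuously with $b$, so both rules are continuous.

For *single-minded* bidders ($|\mathcal K_i|=1$), the nearest-zero rule is also continuous. Losers' coordinates vanish on $C(b)$, so this rule projects the vector $b$ itself.

**Tie-breaking.** A tie-breaking rule is a measurable, possibly random, selection from $\mathrm{Opt}(b)$. It is *plain* if it depends only on the bids. More generally, each bidder may attach to her bid a *ranking*, that is, a weak order on $\mathcal K_i^0$ that is used only in ties. A ranking is *sincere* if it orders bundles by $v_i-b_i$.

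A rule is *unanimous* if it selects an allocation that every bidder ranks highest within $\mathrm{Opt}(b)$ whenever there is one. For example, one may go through the bidders in a fixed or random order, each time keeping only the allocations that the current bidder ranks highest.

**Equilibria.** An action is a bid, together with a ranking where applicable. A mixed strategy is a joint law of type and action with marginal $F_i$. It is *pure* if the action is a measurable function of the type.

The *ex-interim loss* of an action for a given type is the supremum of that type's expected utilities minus its expected utility from the action. A profile is an *ex-ante $\epsilon$-BNE* if each bidder's expected loss is at most $\epsilon$. It is an *ex-interim $\epsilon$-BNE* if every type's loss is at most $\epsilon$. A *BNE* is an ex-ante $0$-BNE, so almost every type plays a best response. This is the target of NPGA.

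Two BNE are *equivalent* if they have the same bid distributions, and almost every type has the same allocation probabilities and expected payment in both.

## 3 Related work

*Existence in auctions.* Athey [2], McAdams [21] and Reny [26] obtain pure equilibria from order structure, and Reny [25] treats multi-unit pay-as-bid auctions. Meneghel and Tourky [22] extend the order-based methods beyond monotone strategies, with an application to heterogeneous substitutes. Shin [27] treats a model of simultaneous auctions with synergies. For package bidding, equilibria are known under complete information [4] and in LLG models [3, 13].

The closest earlier results are by Jackson, Simon, Swinkels and Zame [17] and by Jackson and Swinkels [18]. The first gives mixed equilibria when players announce their types and the sharing rule is chosen as part of the solution. The second removes the dependence on tie-breaking in private-value auctions of identical units. We follow their plan of passing to a limit of discretized games. From [18] we also take the ideas of moving bids toward values and of penalizing dominated bids. Our results allow arbitrary bundles and core-selecting payments, fix the tie-breaking rule independently of the priors, and give pure strategies.

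*Purification.* With independent atomless types and finitely many actions, mixed equilibria can be purified [23]. With a continuum of actions this fails in general [20], so Theorem 2 has to use the structure of the auction.

*Equilibrium computation.* Existing methods use restricted games [1], best responses [7] or gradient dynamics [5, 14]. The standard monotonicity conditions for convergence fail even with one item [6]. Cai and Papadimitriou [8] prove hardness for simultaneous auctions with many items.

For single-item first-price auctions with discrete bids, PPAD-hardness has been shown with subjective priors [16], a special tie-breaking rule [10], or correlated priors [9]. With discrete values and bids, deciding whether an approximate pure equilibrium exists is NP-hard [15]. As in [10, 15], our reduction lets bidders be active only rarely. It uses continuous bids and three bidders with independent values.

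## 4 Pure equilibria in auction games

**Ties.** Plain tie-breaking cannot give a general existence theorem. Consider a first-price auction in which one bidder has two bundles that conflict with no other bidder's bundles, and values uniform on $[0,1]^2$. She can obtain her favorite at an arbitrarily small price. In a BNE, almost every type must therefore obtain it for free, which forces the bid $(0,0)$. But then a plain rule cannot tell which bundle she prefers.

To describe equilibria without reference to a tie-breaking rule, define the optimistic utility
$$u_i^+(v_i,b)=\max_{x\in\mathrm{Opt}(b)}(v_i-b_i)(x_i)+\rho_i(b),$$
and define $u_i^-$ in the same way with a minimum. Given the opponents' bid distributions, put
$$\bar u_i^+(v_i,b_i)=\mathbb E_{b_{-i}}\,u_i^+(v_i,b_i,b_{-i}),\qquad U_i(v_i)=\sup_{b_i}\bar u_i^+(v_i,b_i).$$

**Definition 1 (Consensus equilibrium).** Independent pairs $(v_i,b_i)$ with $v_i\sim F_i$ form a *consensus equilibrium* if, almost surely,

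1. $\bar u_i^+(v_i,b_i)=U_i(v_i)$ for all $i$, and
2. a single allocation in $\mathrm{Opt}(b)$ attains $u_i^+(v_i,b)$ for all $i$.

Thus ties may occur, but the bidders never disagree about them.

**Existence.** Like second-price auctions, core-selecting auctions can have degenerate equilibria in which some bidders deter all others with very high bids. We want existence not to depend on these. Say that $b_i'$ *dominates* $b_i$ for type $v_i$ if $u_i^+(v_i,b_i',\cdot)\ge u_i^+(v_i,b_i,\cdot)$ everywhere, with strict inequality on a set of positive Lebesgue measure.

**Theorem 1.** *Every CA with independent priors that have densities, a continuous payment rule and a unanimous tie-breaking rule has a pure BNE. Moreover:*

1. *The same bid functions, with sincere rankings, form a BNE under every unanimous rule.*
2. *The BNE can be chosen equivalent to a possibly mixed BNE in which each $(v_i,b_i)$ almost surely lies in the closure of the set of undominated pairs.*
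3. *Under first-price payments, it remains a BNE when the cap $\bar b$ is removed.*

**Purification.** The step from mixed to pure strategies uses no continuity of the payments.

**Theorem 2.** *Consider a CA with independent priors that have densities, any bounded measurable payments and any tie-breaking rule. Every mixed BNE with sincere rankings, or without rankings, is equivalent to a pure BNE.*

**Approximate equilibria.** Numerical methods typically use plain tie-breaking, and some use a grid of bids. The next result identifies what they approximate. A sequence of sets $\mathcal B_i^k\subseteq\mathcal B_i$ *becomes dense* if every bid is a limit of bids $b_i^k\in\mathcal B_i^k$.

**Theorem 3.** *Let the priors and the payment rule be as in Theorem 1, and let the tie-breaking rule be arbitrary.*

1. *Take ex-ante $\epsilon_k$-BNE, with $\epsilon_k\to0$, of the auctions restricted to bid sets that become dense. Along a subsequence, the bid distributions, ex-ante utilities, expected welfare and expected revenue converge to those of a pure BNE under unanimous tie-breaking.*
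2. *Conversely, let $\beta$ be the bid functions of a pure BNE under unanimous tie-breaking. The ex-ante loss of the profile $\beta_i^t(v_i)=(1-t)\beta_i(v_i)+tv_i$ tends to $0$ as $t\downarrow0$.*
3. *A pure ex-interim $\epsilon$-BNE exists for every $\epsilon>0$.*

Rankings therefore add no artificial outcomes. They make attainable the limits that ordinary bids already approach.

## 5 Results for the benchmark settings

### 5.1 Single-minded bidders

Here rankings can often be dropped. A plain rule is *non-wasteful* if its set of winners is never properly contained in that of another optimal allocation.

**Corollary 1.** *Let all bidders be single-minded, with independent priors that have densities. Let the payment rule be first-price, or any continuous core-selecting rule under which a winner's payment is nondecreasing in her own bid. Then a pure BNE exists under every non-wasteful plain tie-breaking rule.*

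### 5.2 The LLG setting

Two local bidders each want one of two items, and a global bidder wants both. With bids $b_1,b_2$ and $s$, the locals win if $b_1+b_2\ge s$, and the global bidder wins otherwise. By Corollary 1, the first-price LLG auction has a pure BNE for all independent densities.

**Theorem 4.** *The following problem is PPAD-complete. The input consists of three piecewise constant densities on $[0,1]$ with rational data, and $1/\epsilon$ in unary. The output is an ex-ante $\epsilon$-BNE, in piecewise constant bid functions, of the first-price LLG auction with these independent priors and bids in $[0,1]$.*

The reduction reads only certain average bids from the equilibrium, and these can be estimated by sampling. It therefore applies to any strategies that can be evaluated efficiently, including neural networks. Unless PPAD has randomized polynomial-time algorithms, no learning method solves all first-price LLG auctions in time polynomial in the input size and $1/\epsilon$. The hard priors are far from uniform, so this is consistent with the experiments in [14].

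### 5.3 The LLLLGG setting

This setting [7] has six bidders with two bundles each and independent uniform values. Theorems 1–3 apply to both payment rules studied in [14], first-price and nearest-VCG. Thus pure profiles with arbitrarily small ex-interim loss exist under any tie-breaking rule. Any training run whose ex-ante loss tends to zero approaches the set of outcomes of exact pure equilibria with rankings.

## 6 Conclusion and future work

With independent private values, first-price and nearest-VCG combinatorial auctions have pure equilibria. These equilibria are the limits of the approximate ones that numerical methods compute, and finding them is hard even with two items.

We have not treated correlated values, risk aversion, or the nearest-zero rule for bidders with several bundles, whose discounts can depend on how a tie is resolved. Theorem 4 also indicates that an explanation of the fast convergence observed for NPGA must use properties of the priors. Identifying these properties is a natural next step.

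## Appendix A: Proof of Theorem 1

The correspondence $\mathrm{Opt}$ has a closed graph. Hence $u_i^+$ is upper semicontinuous and $u_i^-$ is lower semicontinuous. Both are bounded, and the realized utility always lies between them.

**Lemma 1.** *There is a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that, for all $v_i$, $b$ and $t\in(0,1]$, the bid $b_i^t=(1-t)b_i+tv_i$ satisfies*
$$u_i^-(v_i,b_i^t,b_{-i})\ge u_i^+(v_i,b)-\omega(t).$$

*Proof.* Let $x\in\mathrm{Opt}(b)$ and $y\in\mathrm{Opt}(b_i^t,b_{-i})$. Optimality of $y$ gives
$$\sum_jb_j(y_j)+t(v_i-b_i)(y_i)\ \ge\ \sum_jb_j(x_j)+t(v_i-b_i)(x_i).$$
Optimality of $x$ then gives $(v_i-b_i)(y_i)\ge(v_i-b_i)(x_i)$. The claim follows because $v_i-b_i^t=(1-t)(v_i-b_i)$ and $\rho_i$ is uniformly continuous. ∎

In particular, under every tie-breaking rule, $U_i(v_i)$ is the supremum of the ex-interim utilities available to type $v_i$.

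**Lemma 2.** *Take a sequence as in Theorem 3(1), and let $\lambda^k$ be the law of types, bids and allocation. If $\lambda^k\to\lambda$ weakly, then under $\lambda$ the pairs $(v_i,b_i)$ form a consensus equilibrium, and $x$ almost surely lies in $\mathrm{Opt}(b)$ and attains every $u_i^+$.*

*Proof.* The type marginals, the independence of the pairs $(v_i,b_i)$, and the closed condition $x\in\mathrm{Opt}(b)$ all pass to the limit. Utility is continuous in $(v,b,x)$, so bidder $i$'s ex-ante utility converges to
$$J_i=\mathbb E_\lambda\big[(v_i-b_i)(x_i)+\rho_i(b)\big].$$

Let $U_i^k(v_i)$ be the supremum of her ex-interim utilities in the $k$-th game. Fix $v_i$ and $b_i$, and take $b_i^k\in\mathcal B_i^k$ with $b_i^k\to b_i$. By lower semicontinuity,
$$\liminf_kU_i^k(v_i)\ge\liminf_k\mathbb E_{\lambda^k}u_i^-(v_i,b_i^k,b_{-i})\ge\mathbb E_\lambda u_i^-(v_i,b_i,b_{-i}).$$
Taking the supremum over $b_i$ and using Lemma 1 gives $\liminf_kU_i^k\ge U_i$, where $U_i$ refers to the limiting bid distributions.

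Her ex-ante utility in the $k$-th game is at least $\mathbb E\,U_i^k(v_i)-\epsilon_k$. By Fatou's lemma,
$$J_i\ \ge\ \mathbb E\,U_i(v_i)\ \ge\ \mathbb E_\lambda\bar u_i^+(v_i,b_i)\ =\ \mathbb E_\lambda u_i^+(v_i,b)\ \ge\ J_i .$$
All of these are therefore equalities. The last two inequalities hold pointwise between the integrands, so they are almost sure equalities. ∎

**Lemma 3.** *The types and bids of any BNE, under any tie-breaking rule, form a consensus equilibrium. Conversely, a consensus equilibrium with sincere rankings is a BNE under every unanimous rule.*

*Proof.* The first claim is Lemma 2 for a constant sequence. For the second, condition 2 of Definition 1 and unanimity give every bidder $u_i^+$ almost surely. By condition 1, almost every type then obtains $U_i(v_i)$, and no action yields more. ∎

Call a closed set $\mathcal D_i\subseteq\mathcal V_i\times\mathcal B_i$ *sufficient* if for every $(v_i,b_i)$ there is $(v_i,b_i')\in\mathcal D_i$ with $u_i^+(v_i,b_i',\cdot)\ge u_i^+(v_i,b_i,\cdot)$.

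**Lemma 4.** *For any sufficient sets, there is a consensus equilibrium with $(v_i,b_i)\in\mathcal D_i$ almost surely.*

*Proof.* Subtract from bidder $i$'s utility the distance from $(v_i,b_i)$ to $\mathcal D_i$. This penalty is continuous and does not depend on the allocation. Lemmas 1 and 2 therefore hold for the penalized game, with the same proofs.

Restrict bids to finite grids that become dense, and use any plain rule. Each restricted game has finitely many actions and independent types, so it has a mixed BNE [23, Theorem 1]. By compactness and Lemma 2, a subsequence converges to a consensus equilibrium of the penalized game.

By sufficiency, a bid with positive penalty is strictly worse than some bid with zero penalty, and the penalty does not change $U_i$. So the penalty vanishes almost surely, and the limit is a consensus equilibrium of the original game. ∎

*Proof of Theorem 1.* We first show that the closure of the undominated pairs is sufficient. Given $(v_i,b_i)$, the set of $b_i'$ with $u_i^+(v_i,b_i',\cdot)\ge u_i^+(v_i,b_i,\cdot)$ is nonempty, and it is compact by upper semicontinuity. The upper semicontinuous function $b_i'\mapsto\int u_i^+(v_i,b_i',b_{-i})\,db_{-i}$ has a maximizer on this set, and any maximizer is undominated.

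Lemmas 4 and 3 now give a mixed BNE as in item 2, with sincere rankings. Theorem 2 gives an equivalent pure BNE. By the first half of Lemma 3, its bid functions form a consensus equilibrium, and the second half gives item 1. Changing to sincere rankings preserves equivalence. Indeed, in any BNE the allocation probabilities of almost every type equal $\nabla U_i(v_i)$ (see Appendix B), and $U_i$ depends only on the bid distributions.

For item 3, we show that under first-price payments
$$u_i^+(v_i,\min(b_i,v_i),b_{-i})\ge u_i^+(v_i,b)\qquad\text{for all }b_i\ge0. \tag{1}$$
The left side is nonnegative. If the right side is positive and attained at $x$, then $b_i(x_i)<v_i(x_i)$. Truncation leaves this bid unchanged and raises no other bid, so $x$ stays optimal. This proves (1), so bids above the cap yield at most $U_i(v_i)$. ∎

## Appendix B: Proof of Theorem 2

By independence, a bidder's decision problem depends only on the laws of her opponents' actions. It therefore suffices to construct, for each bidder separately, a pure strategy that is optimal for almost every type and leaves the law of her action unchanged.

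Fix a bidder and drop her index. For an action $a$, let $X(a)$ be the distribution on $\mathcal K^0$ of the bundle she wins, and let $P(a)$ be her expected payment. The function
$$U(v)=\sup_a\big(v\cdot X(a)-P(a)\big)$$
is finite and convex on $\mathbb R^{\mathcal K}$, hence differentiable at almost every type. At such a type, every optimal action satisfies $X(a)(S)=\partial_SU(v)$ for all $S\in\mathcal K$.

For $S\in\mathcal K^0$, let $w(S)$ be the largest total of the opponents' bids over allocations that give her $S$. This is a random vector that does not depend on her action. With bid $b$, she wins a bundle that maximizes $b+w$. Let $Z$ be the **countable** set of all numbers
$$\Pr\Big[\max_{S\in A}(q+w)(S)>\max_{S\in\mathcal K^0\setminus A}(q+w)(S)\Big],\qquad \emptyset\ne A\subseteq\mathcal K,\quad q\in\mathbb Q^{\mathcal K^0}.$$

**Lemma 5.** *If two actions with different bids have the same distribution $X$, then $X(A)\in Z$ for some nonempty $A\subseteq\mathcal K$.*

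*Proof.* Let $b\ne b'$ be the bids, and let $S,S'$ be the bundles they win against the same opponents' actions. We have
$$(b+w)(S)\ge(b+w)(S'),\qquad (b'+w)(S')\ge(b'+w)(S).$$
The two slacks sum to $d(S')-d(S)$, where $d=b'-b$. This has mean zero, since $S$ and $S'$ have the same law. Both slacks thus vanish almost surely, so $S$ maximizes both $b+w$ and $b'+w$.

Since $d(\emptyset)=0$ and $d\ne0$, the function $d$ is not constant. Let $A'$ be its set of maximizers, and let $g>0$ be the gap to its next value. Put $m=(b+b')/2$.

- If $S\in A'$ and $T\notin A'$, then optimality at $b$ and $m=b+d/2$ give $(m+w)(S)\ge(m+w)(T)+g/2$.
- If $S\notin A'$ and $T\in A'$, then optimality at $b'$ and $m=b'-d/2$ give the same inequality.

Choose a rational $q$ with $\|q-m\|_\infty<g/4$. Almost surely, of the two sets $A'$ and $\mathcal K^0\setminus A'$, the one containing $S$ has the strictly larger maximum of $q+w$. Let $A$ be the one that does not contain $\emptyset$. Then $X(A)=\Pr[S\in A]\in Z$. ∎

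Call a type of differentiability *exceptional* if $\sum_{S\in A}\partial_SU(v)=c$ for some nonempty $A\subseteq\mathcal K$ and some $c\in Z$. By Lemma 5, all optimal actions of any other type of differentiability have the same bid. A sincere ranking is a function of type and bid. So the given strategy is already pure at almost all non-exceptional types, and we keep it there.

Partition the exceptional types into countably many Borel sets, according to the first applicable pair $(A,c)$ in a fixed enumeration. Consider one such set $E$ of positive probability. Write its types as $v=z+t\mathbf 1_A$ with $z\perp\mathbf 1_A$.

*Types in $E$ with the same $z$ have the same optimal actions.* To see this, let $v$ and $v'=v+r\mathbf 1_A$ lie in $E$. The derivative of $U$ along $\mathbf 1_A$ equals $c$ at both points, so convexity gives $U(v')=U(v)+cr$. An action $a$ that is optimal for $v$ has $X(a)(A)=c$. It therefore gives type $v'$ the utility $U(v)+cr=U(v')$.

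Now condition on $v\in E$. The prior has a density, so for almost every $z$ the conditional distribution function $\Phi(\cdot\mid z)$ of $t$ is continuous. Hence $\Phi(t\mid z)$ is uniform on $[0,1]$ and independent of $z$.

Let $Q(z,\cdot)$ be the conditional law of the action given $z$. Every probability kernel into a standard Borel space can be represented by a measurable map $f$, such that $f(z,\xi)$ has law $Q(z,\cdot)$ when $\xi$ is uniform [19, Lemma 3.22]. Let type $z+t\mathbf 1_A$ play $f(z,\Phi(t\mid z))$.

This strategy is pure on $E$ and preserves the joint law of $z$ and the action. Within $E$, whether an action is optimal depends only on $z$. The new action is therefore almost surely optimal. Doing this on every part preserves the overall law of the action.

Finally, in both equilibria almost every type has allocation probabilities $\nabla U(v)$ and expected payment $v\cdot\nabla U(v)-U(v)$. The equilibria are thus equivalent. ∎

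## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (1) Pass to a weakly convergent subsequence with limit $\lambda$. Utilities, welfare and revenue are continuous in $(v,b,x)$, so their expectations converge. Lemmas 2 and 3 and Theorem 2 give a pure BNE with the bid distributions of $\lambda$, and hence with the same functions $U_i$.

Under $\lambda$, let $\xi$ be the conditional law of $x_i$ given $(v_i,b_i)$. By Lemma 2, almost surely,
$$U_i(v')\ge\bar u_i^+(v',b_i)\ge U_i(v_i)+\xi\cdot(v'-v_i)\qquad\text{for all }v'\in\mathcal V_i.$$
Thus $\xi$ agrees with $\nabla U_i(v_i)$ on $\mathcal K_i$ almost surely. Both under $\lambda$ and in the pure BNE, bidder $i$ therefore has expected utility $\mathbb E\,U_i(v_i)$ and expected value $\mathbb E[v_i\cdot\nabla U_i(v_i)]$. These quantities determine welfare and revenue.

(2) By Lemma 3, for almost every $v$ some $x\in\mathrm{Opt}(b)$ attains every $u_i^+$ at $b=\beta(v)$. For small $t$, every $y\in\mathrm{Opt}(\beta^t(v))$ lies in $\mathrm{Opt}(b)$, and its optimality at $\beta^t(v)$ gives
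$$\sum_i(v_i-b_i)(y_i)\ge\sum_i(v_i-b_i)(x_i).$$
Each term on the left is at most the corresponding term on the right, so they are equal. By dominated convergence, bidder $i$'s ex-ante utility under $\beta^t$ tends to $\mathbb E\,U_i(v_i)$.

On the other hand, compactness of $\mathcal B_i$ and upper semicontinuity give
$$\limsup_{t\downarrow0}\ \sup_{b_i}\ \mathbb E\,u_i^+\big(v_i,b_i,\beta^t_{-i}(v_{-i})\big)\le U_i(v_i).$$
Integrating over $v_i$ shows that the ex-ante loss tends to zero.

(3) By Theorem 1 and part (2), there is a pure ex-ante $\eta^2$-BNE for every $\eta>0$. For each bidder, the types with loss above $\eta$ have probability at most $\eta$. Give these types $\eta$-best responses. The responses can be chosen piecewise constant, since utility is Lipschitz in the type. By independence, all ex-interim utilities change by $O(n\eta)$. Every type now has loss $O(n\eta)$. ∎

*Proof of Corollary 1.* Let $\kappa_i(b_{-i})$ be the smallest bid at which $i$ wins in some optimal allocation. We first check that $\mathcal D_i=\{b_i\le v_i\}$ is sufficient. For first price this is (1).

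Under a core-selecting rule, losers pay nothing and a winner pays between $\kappa_i$ and her bid. Let $b_i>v_i$. If $\kappa_i>v_i$, this bid yields at most $0$, which is what bidding $v_i$ yields. If $\kappa_i\le v_i$, bidding $v_i$ wins under optimistic tie-breaking and costs no more.

Take the consensus equilibrium of Lemma 4, and let $x$ attain every $u_i^+$. Suppose $i$ wins in some optimal allocation but not in $x$. Then $v_i-b_i\le0$, so $v_i=b_i=\kappa_i(b_{-i})$. This has probability zero, since $v_i$ is atomless and independent of $b_{-i}$.

Almost surely, then, the winners of $x$ include those of every optimal allocation, and a non-wasteful rule selects $x$. The profile is therefore a BNE under that rule, and Theorem 2 purifies it. ∎

## Appendix D: Proof of Theorem 4

### D.1 Membership

Round values down to a grid of width $\eta=\Theta(\epsilon)$ and restrict bids to that grid. This gives a game with polynomially many types and actions and explicit multilinear payoffs. Finding an $\eta$-equilibrium is an approximate Brouwer fixed-point problem, which lies in PPAD [24].

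Bids above one's value are never better than bidding zero. Rounding any other bid up to the grid costs at most $\eta$ and cannot reduce the winning probability. So the loss in the original auction is $O(\eta)$. Splitting each value cell into intervals with the prescribed probabilities makes the strategies pure.

### D.2 The construction

In the hard instances, each local bidder has a positive value only with a small probability $\tau$. To first order in $\tau$, equilibrium fixes the *sum* of the two local bid distributions. How the locals share this sum is decided by the rare event that both are active. We encode a circuit in that decision.

**The source problem.** A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\bot$, subject to two conditions:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
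- A PURIFY gate has at least one of its two outputs in $\{0,1\}$, and both outputs copy the input if the input is in $\{0,1\}$.

Finding a solution is PPAD-complete [12, Theorem 2.1].

Give each node $k$ an affine function $f_k(z)$. The output of a NOR gate with inputs $j,l$ gets $-1-z_j-z_l$. The outputs of a PURIFY gate with input $j$ get $z_j+\frac12$ and $z_j-\frac12$. Add twice as many *slack* nodes as there are circuit nodes, each with $f_k=0$. Write
$$f_k(z)=d_k-\sum_le_{kl}z_l,\qquad |d_k|,|e_{kl}|\le1,\quad e_{kk}=0.$$
Let $N$ be the total number of nodes. By copying the circuit, we may assume that $N$ is large. All implicit constants below are absolute.

It suffices to find, within $o(1)$ in each coordinate, a vector $z$ with $|z_k|\le1+o(1)$ and
$$(\pm1-z_k)f_k(z)\le O(1/N)\qquad\text{for all }k\text{ and both signs.} \tag{2}$$
Indeed, $f_k\ge\frac13$ then forces $z_k\ge1-o(1)$, and $f_k\le-\frac13$ forces $z_k\le-1+o(1)$. Label a node $1$ if the estimate of $z_k$ is at least $0.9$, label it $0$ if the estimate is at most $-0.9$, and label it $\bot$ otherwise. This satisfies every gate.

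**Parameters.** Put
$$\sigma=N^{-4},\quad\gamma=\sigma^4,\quad h=\gamma/N^3,\quad\zeta=h^5,\quad\tau=\zeta^4,\quad\delta=\tau^4,\quad\epsilon=\delta^2 .$$
For $k=1,\dots,N$, let $a_k=\frac14+\sigma(3N^2k+k^2)$ and $I_k=[a_k-h,a_k+h]$. Thus $a_k=\frac14+O(1/N)$. The sum $a_k+a_l$ determines $k+l$ and $k^2+l^2$, so the sums with $k\le l$ are at least $\sigma$ apart.

**The intended bid distribution.** Let $G_0(s)=c_0(1+2e^s)$ on $[0,1]$, where $c_0=1/(1+2e)$. The numbers
$$w_k=G_0(a_k)/G_0'(a_k)=1+e^{-a_k}/2$$
are $\Omega(\sigma)$ apart. For $k<l$, solve
$$w_k\beta_{kl}-\alpha_{kl}=\gamma e_{kl},\qquad w_l\beta_{kl}-\alpha_{kl}=\gamma e_{lk}.$$
The solutions are $O(\gamma/\sigma)$. Fix a piecewise polynomial $C^3$ function $\chi$ that is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$. With $\xi_{kl}=s-a_k-a_l$, set
$$G_1(s)=G_0(s)+\sum_{k<l}\big(\alpha_{kl}\xi_{kl}+\tfrac12\beta_{kl}\xi_{kl}^2\big)\chi(\xi_{kl}/\sigma).$$
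The summands have disjoint supports, so $\|G_1-G_0\|_{C^3}=O(\gamma/\sigma^3)=O(\sigma)$. For all $k,l$,
$$w_kG_1''(a_k+a_l)-G_1'(a_k+a_l)=c_0e^{a_l}+\gamma e_{kl}=:M_{kl}.$$

The function $\psi(t)=t+G_1(t)/G_1'(t)$ has bounded second derivative, and $\psi'=1-e^{-t}/2+O(\sigma)$ lies in $[\frac13,1]$. Let $\pi(t)$ be the length of $[0,t]\setminus\bigcup_kI_k$, and define on $[0,1]$
$$v(t)=\psi(\pi(t)),\qquad G^*(s)=\exp\Big(-\int_s^1\frac{dt}{v(t)-t}\Big).$$
Put $G^*=1$ beyond $1$, and let $q_0=G^*(0)$.

The function $v$ is nondecreasing and $1$-Lipschitz, takes values in $[\frac32,\frac94]$, and equals a constant $v_k$ on $I_k$. Since $v(t)-t\ge1$, we have $q_0\ge1/e$.

Moreover, $v=\psi+O(Nh)$ everywhere, and $v'=\psi'+O(Nh)$ outside the intervals $I_k$. So $G^*$ and its first derivative are within $O(Nh)$ of those of $G_1$ on $[0,1]$. The same holds for the second derivative outside the intervals $I_k$. Hence
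$$\partial_b\partial_c\big[(v_k-b)G^*(b+c)\big]=M_{kl}+O(Nh)\qquad\text{on }I_k\times I_l. \tag{3}$$

**The priors.** Each local bidder is *active* with probability $\tau$ and has value $0$ otherwise. An active local draws $t$ uniformly from $[0,1]$ and has value $v(t)$. The only asymmetry is that for $t\in I_k$ bidder 1 has value $v_k+\tau r_k$, where
$$r_k=2h^2\gamma d_k/G_0'(a_k).$$
The global bidder has value $0$ with probability $q_0$. Otherwise she is active, with value $V=1/(2\tau)$. Bids lie in $[0,V]$.

To meet the input format, cut the range of $t$ into polynomially many rational intervals, among them the $I_k$. On each interval, replace the value by a uniform draw from a rational interval, changing it by at most $\epsilon/8$. Do the same for the values $0$ and $V$, staying inside $[0,V]$, and round $q_0$ within $\epsilon/(8V)$. All of this takes polynomial time.

Utilities are $1$-Lipschitz in the value and bounded by $V$. An $\epsilon/2$-BNE of the modified auction therefore induces a mixed $\epsilon$-BNE for the priors above. Dividing by $V$ normalizes the instance. It remains to decode such a mixed $\epsilon$-BNE.

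### D.3 Removing rare bad bids

A bidder with value $0$ has loss equal to her expected payment. With probability at least $\frac13$ all three values are $0$, and the revenue is then $\max(b_1+b_2,s)$. So each zero type bids more than $\delta$ with probability $O(\delta)$. Replace those bids by $0$. Also replace each active type's bids of loss above $\delta$ by $\delta$-best responses.

These changes have probability $O(\delta)$, so they change ex-interim utilities by $O(V\delta)$. Afterwards, zero types bid at most $\delta$, and every bid used has loss $O(\tau^3)$. The law of a bid given $t\in I_k$ has changed by $O(\delta/(\tau h))$ in total variation.

Define the *effective bid* $\tilde b$ of an active local as her bid plus an independent draw of the other local's bid at value $0$. By bidding $\delta$ she wins with probability at least $q_0$, which secures more than $0.55$. Therefore $v(t)-\tilde b\ge\frac12$ always. The active global bidder secures $V-1-3\delta$ by bidding $3\delta$, so her bids are at most $2$.

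Draw a local bidder uniformly, condition on her being active, and let $(t,\tilde b)$ be her label and effective bid. Define
$$H(s)=\Pr[\tilde b<s],\qquad G(b)=q_0+\Pr[\text{the global bidder is active and bids at most }b].$$
The function $G$ bounds the distribution function of the global bid from above, with equality for $b\ge\delta$.

### D.4 The aggregate bids

**Lemma 6.** *We have $|H(s)-s|=O(\zeta^2)$ on $[0,1]$, and $\sup|G-G^*|=O(\zeta)$. With probability $1-O(\zeta^2)$, both $\tilde b\le1$ and $|\pi(\tilde b)-\pi(t)|\le3\zeta$ hold.*

*Proof.* For $s\le2$, the active global bidder's utility is at most
$$V(1-\tau)^2+H(s)-s+O(\tau),$$
with equality up to $O(\tau)$ when $s>2\delta$. Let $\Delta=\sup_{s\ge0}(H(s)-s)\ge0$. She can add $3\delta$ to any candidate bid, so every bid she uses satisfies
$$H(s)-s\ge\Delta-O(\tau). \tag{4}$$
In particular, her bids are at most $1+O(\tau)$.

An active local's utility is at most $\mathbb E[(v(t)-\tilde b)G(\tilde b)\mid t]+O(\tau)$. For any $b\le v(t)$, bidding $b+\delta$ gives her at least $(v(t)-b)G(b)-O(\tau)$. Define
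$$L(t,b)=\log\sup_{b'}(v(t)-b')G(b')-\log\big[(v(t)-b)G(b)\big]\ \ge0 .$$
Since $(v(t)-\tilde b)G(\tilde b)\ge q_0/2$, we obtain $\mathbb E\,L(t,\tilde b)=O(\tau)$.

Define $L^*$ in the same way from $G^*$. There the supremum is attained at $b'=t$, and for $b\in[0,1]$,
$$L^*(t,b)=\int_b^t\frac{v(t)-v(s)}{(v(s)-s)(v(t)-s)}\,ds=\Omega\big((v(t)-v(b))^2\big). \tag{5}$$
The lower bound holds because $v$ is monotone and $1$-Lipschitz. Put $D=\log G-\log G^*$. Taking $b'=t$ in the definition of $L$ gives $L(t,b)\ge L^*(t,b)+D(t)-D(b)$, so
$$\mathbb E\,L^*(t,\tilde b)\le\mathbb E[D(\tilde b)-D(t)]+O(\tau). \tag{6}$$

Let $s(q)$, for $q_0<q<1$, be the quantile function of $G$. Then
$$\log G(b)=-\int_{q_0}^1\mathbf 1[b<s(q)]\frac{dq}q,\qquad\log G^*(b)=-\int_0^1\mathbf 1[b<s]\frac{ds}{v(s)-s}.$$
By Fubini's theorem,
$$\mathbb E[D(\tilde b)-D(t)]=\int_0^1\frac{H(s)-s}{v(s)-s}\,ds-\int_{q_0}^1\big(H(s(q))-\min(s(q),1)\big)\frac{dq}q .$$
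The measures $ds/(v(s)-s)$ and $dq/q$ both have mass $\log(1/q_0)$. Combining this identity with (4) and (6) gives
$$\mathbb E\,L^*(t,\tilde b)+\int_0^1\frac{\Delta-H(s)+s}{v(s)-s}\,ds=O(\tau). \tag{7}$$

Both terms in (7) are nonnegative. Since $H$ is monotone, the numerator $\Delta-H(s)+s$ drops by at most $r$ when $s$ decreases by $r$. It is therefore $O(\sqrt\tau)$ on $[\sqrt\tau,1]$. At $s=1$ it is at least $\Delta$, so $\Delta=O(\sqrt\tau)$. This proves the claim about $H$ on $[\sqrt\tau,1]$, and monotonicity covers $[0,\sqrt\tau]$.

Call $(t,\tilde b)$ *good* if $\tilde b\le1$, $|v(\tilde b)-v(t)|\le\zeta$ and $L(t,\tilde b)\le\zeta^2$. By the bound on $H$, (5), (7) and Markov's inequality, this fails with probability $O(\zeta^2)$. As $\psi'\ge\frac13$, the last claim of the lemma follows.

Cut $[0,1]$ into intervals of length $\zeta$. By the bound on $H$, each contains the bid $b$ of some good pair $(t,b)$. For $b'\in[0,1]$ with $|b'-b|\le2\zeta$, formula (5) gives
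$$D(b')-D(b)\le\zeta^2+L^*(t,b')-L^*(t,b)=O(\zeta^2).$$
Applying this in both directions to consecutive chosen bids shows that $D$ varies by $O(\zeta)$ over all of them.

Compare the last chosen bid $b\ge1-\zeta$ with a bid $1+O(\tau)$ at which $G=1$. This gives $G(b)\ge1-O(\zeta)$. Hence $D=O(\zeta)$ at all chosen bids. Since $G$ is monotone with values in $[q_0,1]$ and $G^*$ is Lipschitz, $\sup|G-G^*|=O(\zeta)$. ∎

### D.5 How the locals share their bids

Let $\nu_{ik}$ be the law of bidder $i$'s effective bid given $t\in I_k$, and let $\bar\nu_k=(\nu_{1k}+\nu_{2k})/2$. Lemma 6 has two consequences.

**(a)** The events $t\in I_k$ and $\tilde b\in I_k$ differ with probability $O(\zeta)$. Indeed, if exactly one coordinate of a good pair lies in $I_k$, the other lies outside $I_k$ but within $3\zeta$ of it. So the distribution function of $\bar\nu_k$ is within $O(\zeta/h)$ of the uniform one on $I_k$.

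**(b)** If the pair is good and $t$ is farther than $3\zeta$ from all $I_k$, then $|\tilde b-t|\le3\zeta$. So for each local, $\mathbb E\big[|\tilde b-t|\,;\ t\notin\bigcup_kI_k\big]=O(N\zeta)$.

Fix $k$. Let $\tilde c_i$ denote the effective bid of the active local other than $i$, and put
$$B_i(b)=\mathbf 1[i=1]\,r_kG^*(b)+(v_k-b)\,\mathbb E\,G^*(b+\tilde c_i),$$
$$A_i(b)=(1-\tau)(v_k-b)G(b)+\tau B_i(b).$$
Condition on whether the other local is active, and use Lemma 6 in the terms of order $\tau$. This shows that bidder $i$'s utility given $t\in I_k$ is at most $\int A_i\,d\nu_{ik}+O(\tau\zeta)$. Likewise, for $b$ in the support of $\bar\nu_k$, bidding $b+\delta$ yields at least $A_i(b)-O(\tau\zeta)$.

Split $\bar\nu_k=(\nu^++\nu^-)/2$ into its upper and lower halves, each normalized to a probability measure. Consider bidder 1's deviation to $\nu^\pm$ and, separately, bidder 2's deviation to $\nu^\mp$, both shifted by $\delta$. Neither gains more than $O(\tau^3)$. Since $\nu^\mp-\nu_{2k}=-(\nu^\pm-\nu_{1k})$, the terms involving $G$ cancel exactly when the two inequalities are added. We get
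$$\int(B_1-B_2)\,d(\nu^\pm-\nu_{1k})\le O(\zeta).$$
By (b), $B_1-B_2=R_k+O(N\zeta)$, where
$$R_k(b)=r_kG^*(b)-2h\sum_l\int(v_k-b)G^*(b+c)\,d(\nu_{1l}-\nu_{2l})(c).$$

Now move all mass of each $\nu_{il}$ to the nearest point of $I_l$, and do the same for $\nu^\pm$ and $I_k$. By (a), each measure moves an expected distance $O(\zeta/h)=O(h^4)$. The function $R_k$ is $O(1)$-Lipschitz and changes by $O(N\zeta)$. Keeping the same notation, we have
$$\int R_k\,d(\nu^\pm-\nu_{1k})\le O(h^4). \tag{8}$$

Define $z_l$ by letting the mean of $\nu_{1l}$ be $a_l+hz_l/2$. By (a), the means of $\nu_{1l}$ and $\nu_{2l}$ differ by $hz_l+O(h^4)$, and $\nu^\pm$ has mean $a_k\pm h/2+O(h^4)$. The mean of $\nu_{1k}$ lies between those of $\nu^-$ and $\nu^+$, so $|z_k|\le1+o(1)$.

By (3) and the choice of $r_k$, on $I_k$ we have
$$R_k'=2h^2\big[\theta+\gamma f_k(z)+O(N^2h)\big],\qquad\text{where }\theta=-c_0\sum_le^{a_l}z_l .$$
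Substituting into (8) and dividing by $h^3$ gives
$$(\pm1-z_k)\big(\theta+\gamma f_k(z)\big)\le O(N^2h)=O(\gamma/N). \tag{9}$$

The slack nodes control the common term $\theta$. They make up two thirds of all nodes, and $e^{a_l}=e^{1/4}+o(1)$. If $\theta>0$, some slack node must therefore have $z_k\le\frac23$, and (9) gives $\theta=O(\gamma/N)$. The case $\theta<0$ is symmetric. Dividing (9) by $\gamma$ now gives (2).

Finally, take bidder 1's original strategy, clip her bid to $I_k$, and average it given $t\in I_k$. This recovers $z_k$ up to $O(\delta/(\tau h))=o(1)$, which completes the reduction. ∎

## References

1. O. Armantier, J.-P. Florens, J.-F. Richard. Approximation of Nash equilibria in Bayesian games. *J. Applied Econometrics*, 2008.
2. S. Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica*, 2001.
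3. L. Ausubel, O. Baranov. Core-selecting auctions with incomplete information. *Int. J. Game Theory*, 2020.
4. B. D. Bernheim, M. Whinston. Menu auctions, resource allocation, and economic influence. *Quarterly J. Economics*, 1986.
5. M. Bichler, M. Fichtl, M. Oberlechner. Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging. arXiv:2208.02036.
6. M. Bichler, S. Lunowa, M. Oberlechner, F. Pieroth, B. Wohlmuth. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.
7. V. Bosshard, B. Bünz, B. Lubin, S. Seuken. Computing Bayes-Nash equilibria in combinatorial auctions with verification. *JAIR*, 2020.
8. Y. Cai, C. Papadimitriou. Simultaneous Bayesian auctions and computational complexity. *EC*, 2014.
9. M. Chen, X. Chen, H. Cui, W. Pires, J. Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858.
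10. X. Chen, B. Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. *STOC*, 2023.
11. R. Day, P. Cramton. Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research*, 2012.
12. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
13. J. Goeree, Y. Lien. On the impossibility of core-selecting auctions. *Theoretical Economics*, 2016.
14. S. Heidekrüger, P. Sutterer, N. Kohring, M. Fichtl, M. Bichler. Equilibrium learning in combinatorial auctions: Computing approximate Bayesian Nash equilibria via pseudogradient dynamics. arXiv:2101.11946.
15. A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, C. Kokkalis. Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317.
16. A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos, D. Poças. On the complexity of equilibrium computation in first-price auctions. *SIAM J. Computing*, 2023.
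17. M. Jackson, L. Simon, J. Swinkels, W. Zame. Communication and equilibrium in discontinuous games of incomplete information. *Econometrica*, 2002.
18. M. Jackson, J. Swinkels. Existence of equilibrium in single and double private value auctions. *Econometrica*, 2005.
19. O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
20. M. A. Khan, K. Rath, Y. Sun. On a private information game without pure strategy equilibria. *J. Mathematical Economics*, 1999.
21. D. McAdams. Isotone equilibrium in games of incomplete information. *Econometrica*, 2003.
22. I. Meneghel, R. Tourky. On the existence of equilibrium in Bayesian games without complementarities. Cowles Foundation Discussion Paper 2190R2, 2020.
23. P. Milgrom, R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 1985.
24. C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Computer and System Sciences*, 1994.
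25. P. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 1999.
26. P. Reny. On the existence of monotone pure-strategy equilibria in Bayesian games. *Econometrica*, 2011.
27. W. Shin. Simultaneous auctions for complementary goods. arXiv:1312.2641.
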